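# A Dynamic Algorithm for Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $G$ be a fixed connected graph with positive edge lengths, and let $S$ be a set of terminals that changes by insertions and deletions. For a fixed $S$, Kou, Markowsky and Berman join the terminals by shortest paths and come within a factor $2(1-1/l)$ of the minimal Steiner tree, where $l$ is its number of leaves. We show that, when $G$ is known in advance, a tree of shortest paths within a factor $1.288$ can be maintained deterministically, in polynomial time, with an amortized constant number of paths changed per request. More generally, any deterministic algorithm with ratio $\alpha$ for fixed terminals yields ratio $(1+\varepsilon)\alpha$ with $2^{O(1/\varepsilon)}$ amortized changes. For $\alpha=1$, this exponential dependence on $1/\varepsilon$ is necessary.

## Introduction

Let $G=(V,E,d)$ be a connected undirected graph with positive rational edge lengths, and let $d(x,y)$ be the distance between $x$ and $y$ in $G$. For a nonempty $X\subseteq V$, let $\operatorname{opt}(X)$ be the length of a minimal Steiner tree for $X$. The set of *terminals* is denoted by $S$, and $D_{\rm MIN}=\operatorname{opt}(S)$.

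A *link* is a pair $\{x,y\}$ of distinct vertices. It stands for a shortest path and has length $d(x,y)$. A *link tree* for $X$ is a tree made of links whose vertex set contains $X$. Expanding the links and discarding superfluous edges gives a Steiner tree in $G$ that is no longer. The shortest link tree for $X$ therefore has length $\operatorname{opt}(X)$.

Algorithm H of Kou, Markowsky and Berman [1] starts from a minimal spanning tree of the links between terminals. Their main theorem bounds its length by $2(1-1/l)D_{\rm MIN}$, where $l$ is the number of leaves of a minimal Steiner tree. Smaller ratios in polynomial time were obtained in a series of papers, including $11/6$ in [2] and $\ln 4+\varepsilon$ in [3]. Li, Zeng, Zhang and Zhang [4, Lemmas 1.2 and 1.3] recently gave a deterministic polynomial time algorithm with ratio $1.287488+\varepsilon$ for every fixed $\varepsilon>0$. They also report a computer-assisted bound of $1.27913+\varepsilon$.

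We drop the assumption that $S$ is fixed. Initially $S$ is a single vertex. Each *request* inserts or deletes one terminal, leaving $S$ nonempty, and must be answered with a link tree for $S$. A *change* is the addition of a link to the tree or its removal. One counts links because a new terminal may be many edges of $G$ away from all the others.

Imase and Waxman [5] introduced this problem and obtained a constant ratio with $O(n^{3/2})$ changes for $n$ requests. For insertions alone, ratio $2+\varepsilon$ is possible with $O(n)$ changes for fixed $\varepsilon$ [6, 7]. For insertions and deletions, Gupta and Kumar [8] obtained a constant ratio with $O(n)$ changes. Łącki et al. [9] obtained ratio $2+\varepsilon$ with an amortized number of changes logarithmic in the ratio of the largest distance to the smallest. These methods are based on spanning trees, as algorithm H is. To our knowledge, no ratio below 2 has been obtained with $O(n)$ changes, even for insertions alone.

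We shall obtain ratio $1.288$ with $O(n)$ changes in polynomial time, and ratio $1+\varepsilon$ with $2^{O(1/\varepsilon)}n$ changes if time is not restricted. The latter bound will be shown to be sharp up to the constant in the exponent. We do not lower the best ratio for a fixed $S$: the algorithm of [4] is used as a subroutine, and any better deterministic one could replace it. Our constants are large. We also use vertices that have never been terminals, without which no constant ratio below 2 is possible.

The division of an instance into subproblems of bounded scale, with smaller clusters contracted, is due to [4, Sect. 3]. There the dividing scales are chosen globally, and one request can overturn the choice. We choose them separately inside each cluster, by a rule that needs a new analysis. Attaching new terminals greedily and retaining deleted ones are ideas from [5, 8]. Rebuilding after a fixed fraction of the solution has become outdated is a familiar device; see [10]. The weighted binary tree in our lower bound comes from Borchers and Du [11].

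## Dynamic Algorithm

Let A be a deterministic algorithm with ratio $\alpha\ge1$ for the Steiner tree problem on all connected graphs with positive rational lengths. Fix an integer $k\ge2$ and put $M=2^k$.

A *scale* is a number $2^j$ with $j\in\mathbb Z$. Sums over $z$ or $\theta$ range over all scales. The scales smaller than a number $c>0$ add up to at least $c$ and to less than $2c$.

The *$\theta$-clusters* of $X\subseteq V$ are the components of the graph on $X$ formed by the links of length at most $\theta$. Let $N_X(\theta)$ be their number. A minimal spanning tree of $X$ has $N_X(\theta)-1$ links longer than $\theta$, and its length is at most $2\operatorname{opt}(X)$ by [1]. Hence

$$\sum_\theta \theta\,\bigl(N_X(\theta)-1\bigr)\le 4\operatorname{opt}(X). \tag{1}$$

We first describe how to connect a fixed set.

**Procedure F**

INPUT: a nonempty set $B\subseteq V$

OUTPUT: a set $F(B)$ of links

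*Step 1.* For each integer $i$ and each $M^{i+2}$-cluster $C$ of $B$, consider the $k$ scales $z$ with $M^i\le z<M^{i+1}$. Let $z_i(C)$ be the smallest of them that minimizes

$$\sigma_C(z)=z\sum_{j\ge0}4^{-j}\bigl(N_C(z/2^{j+4})-1\bigr).$$

*Step 2.* Split each such $C$ into its $z_i(C)$-clusters. Call the resulting partition $\mathcal P_i$.

*Step 3.* For each $i$ and each $K\in\mathcal P_{i+1}$ containing $g\ge2$ parts of $\mathcal P_i$, form a *subproblem of level $i$*. In a fresh copy of $G$, identify each of these parts to a single vertex, and take the $g$ new vertices as terminals. Run A, and prune its tree until all leaves are terminals.

*Step 4.* Cut each of these trees into paths at its terminals and at its vertices of degree at least 3. Each piece corresponds to a path of $G$. Put the link between the ends of that path into $F(B)$.

The partition $\mathcal P_i$ refines the partition into $M^{i+1}$-clusters, which refines $\mathcal P_{i+1}$. It consists of singletons for all small $i$ and equals $\{B\}$ for all large $i$. By induction on $i$, the links connect each part of $\mathcal P_i$. Thus $B$ and $F(B)$ form a connected graph. A subproblem with $g$ terminals contributes at most $2(g-1)$ links. We present subproblems to A in a canonical form, so that these links depend only on the $g$ parts.

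The dynamic algorithm keeps a set $W\supseteq S$ and a subset $B\subseteq W$. Initially $B=W=S$. The points of $W\setminus B$ are *waiting*, and each waiting point $x$ has a *waiting link* of length $\delta(x)$. For a scale $z$, let

- $p(z)$ be the number of waiting points with $\delta(x)>z$;
- $q(z)$ be the number of $z$-clusters of $W$ that contain no point of $S$.

**Algorithm R**

INPUT: a request

OUTPUT: a link tree $T_R$ for the new set $S$

*Step 1.* Update $S$. If a point $x\notin W$ is inserted, give it a waiting link to a nearest point of $W$ and add it to $W$.

*Step 2.* As long as some scale $z$ satisfies

$$p(z)+q(z)>\frac{N_B(z/M^3)-1}{4kM^3}, \tag{2}$$

*rebuild at $z$* as follows. Remove from $W$ and $B$ the points of all $z$-clusters of $W$ that miss $S$. Then put into $B$ every remaining waiting point with $\delta(x)>z$.

*Step 3.* Let $L$ consist of $F(B)$ and the waiting links of the points that are still waiting.

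*Step 4.* Keep the links of the previous tree that belong to $L$, and extend them to a spanning tree $T_R$ of $L$.

We measure the age of a point from its latest entry into $W$. A point that is still waiting after a rebuild at $z$ has $\delta(x)\le z$. The other end of its waiting link lies in the same $z$-cluster, and so also survives. Waiting links therefore always lead to older points of $W$, and eventually to $B$. It follows that $B$ is nonempty, and that $L$ is connected and spans $W$.

Every rebuild decreases $|W|+|W\setminus B|$, so a request causes at most $2|V|$ rebuilds. In (2) it suffices to test the scales between half the smallest distance and $2M^3$ times the largest. The series in Procedure F ends in a geometric tail, and the procedure calls A fewer than $|B|$ times. Hence, for fixed $k$, a request takes polynomial time whenever A does.

## Example

Let $G$ be a star with edges of length 1, let all requests concern its leaves, and let A be exact. Any spanning tree of links between terminals has length $2(|S|-1)$.

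For $|B|\ge3$, Procedure F has a single subproblem and returns the star of length $|B|$. Every waiting link has length 2, so $L$ has length $|B|+2|W\setminus B|$. For $z\ge2$ we have $p(z)=q(z)=0$. For $z\le1$, condition (2) reads

$$|W\setminus B|+|W\setminus S|>\frac{|B|-1}{4kM^3},$$

and a rebuild restores $B=W=S$. Thus the tree stays close to the optimal star, and each rebuild is paid for by a number of requests proportional to $|B|$. The difficulty in a general graph is that many scales are present, while each request can pay only a constant amount in total.

## Worst Case Performance of Algorithm R

Let $D_R$ be the length of $T_R$. We need three lemmas. The first bounds the length of $F(B)$, and the other two bound the effect of a rebuild.

**Lemma 1.** *The total length of $F(B)$ is at most $\alpha(1+260/k)\operatorname{opt}(B)$.*

*Proof.* It suffices to show that the optima of the subproblems add up to at most $(1+260/k)\operatorname{opt}(B)$.

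Let $T$ be a shortest link tree for $B$ in which every vertex outside $B$ has degree at least 3. Root it at a point $r\in B$. We divide $T$ into paths by marking child edges, in the manner of the witness trees of [3]. Each vertex outside $B$ marks the first edge of a shortest descending path from it to $B$.

For $x\in B\setminus\{r\}$, let $P_x$ be the path that ascends from $x$ up to and including the first unmarked edge, and let $\lambda_x$ be its length. These paths partition the edges of $T$, so

$$\sum_{x\ne r}\lambda_x=\operatorname{opt}(B).$$

From the upper end of $P_x$, follow marked edges downwards until a point $\pi(x)\in B$ is reached. Call this descent $Q_x$; it is empty if the upper end is already in $B$. We have the following facts.

(i) $Q_x$ has length at most $\lambda_x$, since it is a shortest descent. Thus $d(x,\pi(x))\le2\lambda_x$.

(ii) If $Q_x$ is not empty, then $\pi(x)\neq r$ and $Q_x$ is an initial segment of $P_{\pi(x)}$.

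(iii) Iterating $\pi$ leads to $r$. Indeed, if $\pi(x)\ne r$, then $P_{\pi(x)}$ ends strictly higher than $P_x$.

Write $z_i(x)=z_i(C)$, where $C$ is the $M^{i+2}$-cluster containing $x$, and put

$$Z=\sum_{x\ne r}\ \ \sum_{i:\ z_i(x)<2\lambda_x}z_i(x).$$

*The optima add up to at most $\operatorname{opt}(B)+2Z$.* Consider a subproblem of level $i$ on $K$. The number $b=z_{i+1}(x)$ is the same for all $x\in K$, and $K$ is a $b$-cluster of $B$. Since $b<M^{i+2}$, the number $a=z_i(x)$ is also the same for all $x\in K$. The identified parts are the $a$-clusters of $K$.

Call $x\in K\setminus\{r\}$ *low* if $2\lambda_x\le a$, *middle* if $a<2\lambda_x\le b$, and *high* otherwise. Let $h$ be the number of high points. By (i), $\pi(x)$ is in the same part as $x$ when $x$ is low, and is in $K$ when $x$ is middle.

Take the union of $P_x$ and $Q_x$ over the middle points $x$. By (i) and (ii), a nonempty $Q_x$ falls under one of three cases.

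- If $\pi(x)$ is middle, then $Q_x$ lies in a path already taken.
- If $\pi(x)$ is low, then $Q_x$ has length at most $a/2$.
- If $\pi(x)$ is high, then all the descents taken to that point lie in one segment of length at most $b/2$.

By (iii), after the identifications this union joins every point of $K$ to a high point or to $r$. The points of $K$ thus lie in at most $h+1$ components. As $K$ is a $b$-cluster, at most $h$ further links of length at most $b$ connect them. The optimum of the subproblem is therefore at most

$$\sum_{x\text{ middle}}\left(\lambda_x+\frac a2\right)+\frac32\,bh.$$

Each point is middle in at most one subproblem. Over all subproblems, the terms $a/2$ add up to at most $Z/2$, and the terms $\frac32bh$ to at most $3Z/2$. This proves the claim.

*We have $Z\le130\operatorname{opt}(B)/k$.* Fix $i$ and an $M^{i+2}$-cluster $C$. Let $\mu_C(y)$ count the points $x\in C\setminus\{r\}$ with $\lambda_x>y$. Let $e_C(\theta)$ count the points $x\in C\setminus\{r\}$ for which $P_x$ has an edge longer than $\theta$. Let $f_C$ count the points $x\notin C$ with $\pi(x)\in C$. Finally, put $\chi_C=0$ if $r\in C$ and $\chi_C=1$ otherwise.

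The path of $T$ between two points of $B$ at distance at most $\theta$ has no edge longer than $\theta$, for otherwise an exchange would shorten $T$. Hence deleting all edges longer than $\theta$ leaves each $\theta$-cluster inside one component. If $P_x$ has a deleted edge, the lowest one is the edge directly above the component of $x$. That component does not contain $r$, and it determines $x$. Consequently

$$e_C(\theta)\le N_C(\theta)-1+\chi_C\qquad(\theta\le M^{i+2}). \tag{3}$$

Now suppose that $x$ is counted by $\mu_C(y)$ but not by $e_C(y/8)$. Then $P_x$ has at least four interior vertices whose distance from $x$ along $P_x$ lies in $(y/2,y]$. Each of them is outside $B$ and has a second child. It is therefore the upper end of a path $P_{x'}$ with $\pi(x')=x$, and $\lambda_{x'}>y/2$ by (i). The points $x'$ obtained in this way are all distinct, and each is counted by $\mu_C(y/2)$ or by $f_C$. Thus

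$$\mu_C(y)\le e_C(y/8)+\tfrac14\bigl(\mu_C(y/2)+f_C\bigr).$$

Iterate this inequality from $y=z/2$, where $z=z_i(C)$. Since $\mu_C$ is bounded, (3) gives

$$z\,\mu_C(z/2)\le\sigma_C(z)+\frac z3\,(4\chi_C+f_C). \tag{4}$$

The left sides of (4), summed over all $i$ and $C$, equal $Z$.

The value $\sigma_C(z_i(C))$ is at most the average of the $k$ values compared in Step 1 of Procedure F. For fixed $i$ and $\theta\le M^{i+2}$, we also have $\sum_C(N_C(\theta)-1)\le N_B(\theta)-1$. By (1), the first terms on the right of (4) therefore add up to at most

$$\frac1k\sum_{j\ge0}4^{-j}\sum_z z\bigl(N_B(z/2^{j+4})-1\bigr)
\le\frac1k\sum_{j\ge0}2^{4-j}\cdot4\operatorname{opt}(B)=\frac{128}{k}\operatorname{opt}(B).$$

For the second terms, let $s_i=\sum_C f_C$. This is the number of pairs $\{x,\pi(x)\}$ that join different $M^{i+2}$-clusters. By (iii) these pairs connect all the clusters, so $\sum_C\chi_C\le s_i$. By (i), each of them has $2\lambda_x>M^{i+2}$. As $z_i(C)\le M^{i+1}/2$ and $M\geq 2k$, the second terms add up to at most

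$$\frac56\sum_iM^{i+1}s_i
\le\frac5{6M}\sum_{x\ne r}\ \sum_{i:\ M^{i+2}<2\lambda_x}M^{i+2}
\le\frac{10}{3M}\operatorname{opt}(B)\le\frac2k\operatorname{opt}(B).$$

Hence $Z\le130\operatorname{opt}(B)/k$, which completes the proof. □

**Lemma 2.** *Let a nonempty set $B'$ arise from $B$ by removing some entire $z$-clusters and adding at most $p$ points, each at distance greater than $z$ from every other point of $B'$. Then*

$$|F(B')\setminus F(B)|\le2\bigl(N_B(z/M^3)-1+p\bigr).$$

*Proof.* The restrictions of $\mathcal P_i$ and $\mathcal P_{i+1}$ to an $M^{i+3}$-cluster are determined by that cluster alone. The same is then true of its subproblems of level $i$ and their links. If $M^{i+3}\le z$, each $M^{i+3}$-cluster of $B'$ is either a singleton or an $M^{i+3}$-cluster of $B$. These levels produce no new links.

Let $m$ be the least integer with $M^{m+3}>z$, and let $\mathcal P'_i$ be the partitions for $B'$. The levels $i\ge m$ produce at most

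$$2\sum_{i\ge m}\bigl(|\mathcal P'_i|-|\mathcal P'_{i+1}|\bigr)=2\bigl(|\mathcal P'_m|-1\bigr)$$

links. The scales defining $\mathcal P'_m$ are at least $M^m>z/M^3$. Hence $|\mathcal P'_m|\le N_{B'}(z/M^3)\le N_B(z/M^3)+p$. □

**Lemma 3.** *A rebuild at $z$ replaces $B$ by a set $B'$ that satisfies the hypothesis of Lemma 2 with $p=p(z)$.*

*Proof.* Each $z$-cluster of $B$ lies in a $z$-cluster of $W$, and so is removed entirely or not at all.

Let $x$ be put into $B$ by this rebuild, and let $y\ne x$ belong to $B'$. If $y$ is older than $x$, then $d(x,y)\ge\delta(x)>z$.

If $y$ is younger, then $d(x,y)\ge\delta(y)>z'$, where $z'$ is the scale of the rebuild that put $y$ into $B$. If that is the present rebuild, then $z'=z$. Otherwise $x$ remained waiting through it, so $z'\ge\delta(x)>z$. In both cases $d(x,y)>z$. □

We can now bound both the length of the tree and the number of changes.

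**Theorem 1.** *Let A be a deterministic Steiner tree algorithm with ratio $\alpha$, and let $k\ge2$. For every connected graph $G$ with positive rational lengths, given in advance, and every sequence of requests, algorithm R satisfies*

$$D_R\le\alpha\left(1+\frac{261}{k-1}\right)D_{\rm MIN}$$

*after each request. The first $n$ requests cause at most $(16k\,8^k+6)\,n$ changes.*

*Proof.* Consider the state after a request. Let $D_1$ be the total length of the waiting links. Let $D_2$ be the length of a shortest forest of links on $W$ that joins every point to $S$. This forest is a minimal spanning tree of $W$ with $S$ identified to one point, so it has exactly $q(z)$ links longer than $z$. Since (2) fails at every scale, (1) gives

$$D_1+D_2\le\sum_z z\bigl(p(z)+q(z)\bigr)\le\frac1{4k}\sum_\theta\theta\bigl(N_B(\theta)-1\bigr)\le\frac{\operatorname{opt}(B)}k.$$

Moreover $\operatorname{opt}(B)\le\operatorname{opt}(W)\le D_{\rm MIN}+D_2$. Therefore

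$$D_1+D_2\le\frac{D_{\rm MIN}}{k-1}. \tag{5}$$

Lemma 1 now yields

$$D_R\le\alpha\left(1+\frac{260}k\right)(D_{\rm MIN}+D_2)+D_1\le\alpha\,\frac{k+260}{k-1}\,D_{\rm MIN}.$$

We turn to the changes. By Lemmas 2 and 3 and condition (2), a rebuild at $z$ adds at most $2(4kM^3+1)(p(z)+q(z))$ links to $F(B)$.

The rebuild ends the waiting of at least $p(z)$ points, and each period of waiting began with its own insertion. It also removes at least $q(z)$ points from $W$, each of which has been deleted from $S$ since its latest entry into $W$. Hence the numbers $p(z)+q(z)$ add up to at most $n$ over all rebuilds.

Counting the waiting links as well, there are at most $(8kM^3+3)n$ additions to $L$. A link leaves $T_R$ only when it leaves $L$. Each addition to $L$ therefore accounts for at most two changes of $T_R$. □

**Corollary.** *In the setting of Theorem 1, let $0<\varepsilon\le1$. Each of the following ratios can be maintained deterministically under insertions and deletions:*

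*(a) $1.288$, in polynomial time and with $O(n)$ changes;*

*(b) $1+\varepsilon$, with $2^{O(1/\varepsilon)}n$ changes, if the running time is not restricted;*

*(c) $2(1-1/l)+\varepsilon$, with $2^{O(1/\varepsilon)}n$ changes and algorithm H as the only subroutine. Here $|S|\ge2$, and $l$ is the number of leaves of a minimal Steiner tree for the current $S$.*

*Proof.* For (a), take the algorithm of [4] with $\alpha=1.2875$ and a sufficiently large constant $k$. For (b), take an exact algorithm and $k=1+\lceil261/\varepsilon\rceil$.

For (c), fix a minimal spanning tree of $B$. Every cluster induces a subtree of it, so its links split into spanning trees for the terminals of the subproblems. The output of H is no longer than such a spanning tree. Hence $F(B)$ is no longer than the minimal spanning tree of $B$.

The proof of Theorem 1 in [1] gives a walk through $S$ of length at most $2(1-1/l)D_{\rm MIN}$. Detours of total length $2D_2$ make it visit all of $W$, and in particular all of $B$. Thus $D_R\le2(1-1/l)D_{\rm MIN}+2D_2+D_1$. Apply (5) with $k=1+\lceil2/\varepsilon\rceil$. □

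It remains to show that the number of changes in (b) must be exponential in $1/\varepsilon$. This holds even if all requests are known beforehand.

**Theorem 2.** *For every integer $h\ge1$, there are a graph and arbitrarily long request sequences with the following property. If a link tree of length at most $\left(1+\frac1{4h+4}\right)D_{\rm MIN}$ is kept after each of the $n$ requests, then at least $2^hn/12$ changes are made.*

*Proof.* Let $Y$ be a complete binary tree of height $h$, with $m=2^h$ leaves. Give the edges at the leaves length 2. For $1\le j<h$, give the edges between heights $j$ and $j+1$ length $2^j$. The total length is $(h+1)m$. The distance from an internal vertex to any leaf below it equals the number of leaves below it.

Form $G$ from two copies $Y_1,Y_2$ of $Y$, with roots $r_1,r_2$, by identifying corresponding leaves. Let $S_i$ consist of the leaves and $r_i$. Then $\operatorname{opt}(S_i)\le(h+1)m$.

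The natural projection of $G$ onto $Y$ preserves edge lengths. Hence the tree path between two vertices of one copy is a shortest path in $G$. Internal vertices of different copies are joined by a shortest path consisting of two tree paths that meet at a leaf. We may thus fix, for every link, a shortest path containing at most two leaves.

Take a link tree for $S_1$ within the stated ratio, and let $U$ be the union of the paths of its links. Then $U$ is connected and has length at most $(h+1)m+m/4$. It contains at least one copy of every edge of $Y$. The edges of $Y$ that have both copies in $U$, which we call *doubled*, therefore have total length at most $m/4$.

Let $v$ be an internal vertex of $Y_2$ that lies in $U$ and has no proper $Y_2$-ancestor in $U$. Take a simple path in $U$ from $r_1$ to $v$, and let $x$ be its last leaf. From $x$ onwards the path stays in $Y_2$, and by the choice of $v$ it ascends directly to $v$. The earlier part of the path projects to a walk from the root of $Y$ to $x$. Since the path is simple, that part uses the $Y_1$-copy of every edge of the ascent. Thus the doubled edges below $v$ have total length at least the number of leaves below $v$.

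Different such vertices $v$ have disjoint subtrees, and every leaf that meets a $Y_2$-edge of $U$ lies below one of them. Hence at most $m/4$ leaves meet a $Y_2$-edge of $U$.

By symmetry, for a link tree for $S_2$ within the stated ratio, at most $m/4$ leaves meet a $Y_1$-edge. At least $3m/4$ leaves then meet a $Y_2$-edge. Each link accounts for at most two leaves, so the two link trees differ in at least $m/4$ links.

Start with $S=\{r_1\}$ and insert the leaves. Then switch $s\ge m$ times between $S_1$ and $S_2$, using one insertion and one deletion each time. There are $n=m+2s\le3s$ requests and at least $sm/4\ge2^hn/12$ changes. □

Thus, when time is not restricted, the best ratio attainable with $c$ amortized changes per request is $1+\Theta(1/\log c)$ as $c\to\infty$.
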